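# Completeness of Ordered Cutting Planes Without Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezem and Nieuwenhuis showed that an ordered fragment of cutting planes, in which the premises dictate the factors of every linear combination, refutes each infeasible integer linear program whose variables all have lower and upper bounds. We give a calculus of the same kind that needs no bounds. It refutes every finite infeasible system, under every ordering of the variables, without new variables, divisibility constraints or case splits. For $n$ variables and subdeterminants of absolute value at most $\Delta$, it needs $(2n\Delta)^{O(n)}$ inferences, whatever the right-hand sides are. We also give 0-1 programs that it refutes in one step and that need $2^{\Omega(\sqrt{n/\log n})}$ steps in the ordered calculi of Bezem and Nieuwenhuis, under every ordering. This answers a question of theirs.

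## 1 Introduction

Every finite system of integer linear inequalities without integer solutions has a cutting-planes refutation [5, 13]. This says little about how to search for one, because any two inequalities may be added with any two nonnegative factors.

Bezem and Nieuwenhuis [1, Theorem 2] proved that far fewer inferences suffice if every variable has an explicit lower and upper bound. Their rules respect an ordering of the variables, and the factors are read off the premises. The bounds are essential: without them the rules are incomplete already for two nonnegative variables (Example 2). The methods we know for unbounded problems use the unrestricted rules, enlarge the language of constraints [3, 16, 17], or first change coordinates [2].

We show that ordered rules with determined factors are complete for all finite integer linear programs (ILPs), in their original variables. The main idea is to give a polynomial one maximal variable over the reals and one modulo each prime. One rule eliminates the former and a second eliminates the latter. The third divides by the greatest common divisor. We also bound the length of refutations in terms of the number of variables and the subdeterminants alone. No such bound holds for the rules of [1], even on bounded problems.

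Section 3 proves these results, with consequences for saturation and optimization. Section 4 treats a question from [1, Section 7]: are there problems with short unrestricted refutations but no short refutations by their ordered rules? We show that there are, already among 0-1 problems and for all orderings at once. Section 5 gives examples, one of which shows that our calculus too can be exponentially slower than the unrestricted one. Section 6 discusses related work and Section 7 concludes.

## 2 Basic definitions and notation

Fix an arbitrary ordering $x_n>\dots>x_1$ of the variables, with $n\ge1$. A *polynomial* is a linear form $p=p[n]x_n+\dots+p[1]x_1$ with integer *coefficients* $p[j]$. It is *primitive* if their gcd is 1. For a prime $\pi$ we put

$$\operatorname{top}(p)=\max\{j: p[j]\neq0\},\qquad \operatorname{top}_\pi(p)=\max\{j:\pi\nmid p[j]\},$$

where $\max\emptyset=0$. If $p\ne0$, its *leading coefficient* is $\operatorname{lc}(p)=p[\operatorname{top}(p)]$, and $p$ is *positive* or *negative* according to the sign of $\operatorname{lc}(p)$.

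A *constraint* is an inequality $p\ge c$ with $c\in\mathbb Z$. We apply the notions above to a constraint through its polynomial. Its *slack* at $y\in\mathbb R^n$ is $p(y)-c$. A *contradiction* is a constraint $0\ge c$ with $c>0$.

A *solution* of a set $S$ of constraints is an integer point satisfying all of them, and $S$ is *infeasible* if it has none. We say *real solution* when integrality is not required. The set is *bounded* if it contains constraints $x\ge l$ and $-x\ge-u$ for every variable $x$. It is *0-1 bounded* if these have $l=0$ and $u=1$. The *matrix* of $S$ has the polynomials of $S$ as rows. A *refutation* of $S$ is a sequence of lines ending in a contradiction, each of which is in $S$ or is inferred from earlier lines.

The unrestricted calculus has two rules, both sound for integer points. Combine infers $ap+bq\ge ac+bd$ from $p\ge c$ and $q\ge d$, for any $a,b\in\mathbb N$. Divide infers $p/g\ge\lceil c/g\rceil$ from $p\ge c$, where $g$ is the gcd of the coefficients of $p\neq 0$.

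Both ordered systems of [1], the one for bounded and the one for 0-1 bounded sets, are contained in what we call the *unit calculus*. It has three kinds of inferences.

- **(U1)** A negative constraint is combined with a constraint having the same top and leading coefficient 1, so that the maximal variable cancels.
- **(U2)** Let $p\ge c$ have leading coefficient $a>1$, and let $j$ be the largest index with $a\nmid p[j]$. A positive integer multiple of a constraint with top $j$ and leading coefficient $\pm1$ is added to it, making the coefficient of $x_j$ divisible by $a$.
- **(U3)** A constraint with leading coefficient $a>1$, all of whose coefficients are divisible by $a$, is divided by $a$ and rounded.

We use one result from the theory of integer programming, the proximity theorem of Cook, Gerards, Schrijver and Tardos [7] (see [14, Theorem 17.2], with zero objective).

**Proximity theorem.** *Let $S$ be finite and feasible, and let $\Delta\ge1$ bound the absolute values of all subdeterminants of its matrix. For every real solution $y$ of $S$ there is a solution $z$ with $\|y-z\|_\infty\le n\Delta$.*

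## 3 Completeness for unbounded ILP

Let $p$ and $q$ be positive polynomials with $\operatorname{top}(p)>\operatorname{top}(q)$ and $q$ primitive, and let $a=\operatorname{lc}(p)$. We define $r(p,q)$ as the integer $r$ with $0\le r<a$ that meets the following condition for each prime power $\pi^v$ exactly dividing $a$. With $j=\operatorname{top}_\pi(q)$,

$$p[j]+r\,q[j]\equiv0\pmod{\pi^v}\quad\text{if }\operatorname{top}_\pi(p)\le j,\qquad\qquad r\equiv0\pmod{\pi^v}\quad\text{otherwise.}$$

Since $q[j]$ is invertible modulo $\pi$, the Chinese remainder theorem gives exactly one such $r$. Our calculus has the following rules.

**Ordered Eliminate:**
$$\frac{ax_i+p\ge c\qquad -bx_i+q\ge d}{bp+aq\ge bc+ad}\qquad\text{where } a,b>0\text{ and }\operatorname{top}(p),\operatorname{top}(q)<i.$$

**Ordered Prepare:**
$$\frac{p\ge c\qquad q\ge d}{p+rq\ge c+rd}\qquad\text{where } r=r(p,q)\text{ is defined and nonzero.}$$

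**Positive Divide:**
$$\frac{p\ge c}{p/g\ge\lceil c/g\rceil}\qquad\text{where } p\text{ is positive and } g>1\text{ is the gcd of its coefficients.}$$

These are instances of Combine and Divide. Any one premise or pair of premises has at most one conclusion. Two constraints with the same maximal variable are combined only to cancel it, and negative constraints are used for nothing else.

**Theorem 1.** *Let $S$ be a finite infeasible set of constraints. For every ordering of the variables, its closure under Ordered Eliminate, Ordered Prepare and Positive Divide contains a contradiction.*

*Moreover, let the integer $\Delta\ge1$ bound the absolute values of all subdeterminants of the matrix of $S$. Then there is a refutation with $(2n\Delta)^{O(n)}$ inferences, whose left-hand coefficients have $(2n\Delta)^{O(n)}$ bits. The implied constants are absolute.*

The proof in [1] fixes the variables one at a time, each by a constraint with leading coefficient 1. Without bounds, such constraints may not be derivable, and we use the following substitute.

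A *chain* is a possibly empty sequence $T_1,\dots,T_s$ of positive constraints $t_j\ge d_j$ with strictly increasing tops such that, for every prime $\pi$, the numbers $\operatorname{top}_\pi(t_1),\dots,\operatorname{top}_\pi(t_s)$ are nonzero and pairwise distinct. Its *flat* is the set of real points with $t_j=d_j$ for all $j$.

**Lemma 1.** *The flat of a chain contains an integer point. Every polynomial in the rational span of $t_1,\dots,t_s$ is an integer combination of them.*

*Proof.* The $t_j$ are linearly independent modulo every prime. Hence the map $z\mapsto(t_1(z),\dots,t_s(z))$ from $\mathbb Z^n$ to $\mathbb Z^s$ is onto. Otherwise its cokernel would have a quotient $\mathbb Z/\pi\mathbb Z$, giving a dependence modulo $\pi$. A preimage of $(d_1,\dots,d_s)$ is an integer point of the flat. If $p=\sum_j\alpha_jt_j$ has integer coefficients, then evaluating it at a preimage of the $j$-th unit vector shows that $\alpha_j\in\mathbb Z$. □

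**Lemma 2.** *Let $T_1,\dots,T_s$ be a chain, and let $C$ be a positive constraint with leading coefficient $a$ whose top $i$ exceeds all tops in the chain. In at most $(n+1)\log_2a$ inferences, $C$ can be turned into a constraint $T$ with top $i$ such that*

1. *$T_1,\dots,T_s,T$ is a chain, and*
2. *every point of the flat of $T_1,\dots,T_s$ that satisfies $T$ satisfies $C$.*

*Each inference either divides the current constraint or adds to it less than $a$ times some $T_j$.*

*Proof.* Let $p$ be the polynomial of the current constraint. If $p$ is not primitive, apply Positive Divide. Otherwise, if $\operatorname{top}_\pi(p)=\operatorname{top}_\pi(t_j)$ for some $j$ and some prime $\pi$, apply Ordered Prepare with right premise $T_j$. This is possible: $t_j$ is primitive, $\pi$ divides $\operatorname{lc}(p)$ because $\operatorname{top}_\pi(p)<i$, and $\pi\nmid r(p,t_j)$.

When neither case applies, we have a chain. Property 2 holds because a divided constraint implies the undivided one over the reals, and adding a multiple of $T_j$ changes no slack on the flat.

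To count the steps, let $v_\pi$ be the exponent of $\pi$ in $\operatorname{lc}(p)$, and put

$$\Phi=\sum_{\pi\text{ prime}}\bigl((n+1)v_\pi-(i-\operatorname{top}_\pi(p))\bigr).$$

A term is zero if $v_\pi=0$ and positive otherwise, and initially $\Phi\le(n+1)\log_2a$.

Division by $g$ leaves the terms with $\pi\nmid g$ unchanged. For $\pi\mid g$ it lowers $v_\pi$ by at least 1 and raises $\operatorname{top}_\pi(p)$ by at most $n$. So $\Phi$ decreases.

Ordered Prepare leaves $\operatorname{lc}(p)$ unchanged. Consider a prime $\pi\mid\operatorname{lc}(p)$. If $\operatorname{top}_\pi(p)\ne\operatorname{top}_\pi(t_j)$, then both cases of the definition of $r$ give $\pi\mid r$, so $\operatorname{top}_\pi(p)$ is unchanged. If the two are equal, the coefficient at that position cancels modulo $\pi$, so $\operatorname{top}_\pi(p)$ decreases. This happens for at least one prime, so again $\Phi$ decreases. □

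The next lemma assumes bounds on the slacks only. The variables may still be unbounded.

**Lemma 3.** *Let $S$ and $\Delta$ be as in Theorem 1. Suppose that at every real solution of $S$, every constraint of $S$ has slack at most $W\in\mathbb N$. Put*

$$R=n\Delta W+1,\qquad K=\Delta\,(2\Delta)^{2^n(4R+6)^n}.$$

*Then $S$ has a refutation whose left-hand coefficients are at most $K$ in absolute value, and whose number of inferences is at most*

$$(R+1)^n\bigl(2^{n+1}+(R+1)(n+1)\log_2K+1\bigr).$$

*Proof.* Let $S^*$ be the closure of $S$ under Ordered Eliminate alone. This rule lowers the top. So $S^*$ is finite, and each member has a derivation tree of depth at most $n$, with fewer than $2^n$ inferences. By Fourier–Motzkin elimination [14, Section 12.2], values for $x_1,\dots,x_i$ extend to a real solution of $S$ if and only if they satisfy all members of $S^*$ with top at most $i$.

*Levels.* Let $L$ be the set of polynomials in the rational span of the polynomials of $S$. Every derived constraint has its polynomial in $L$. Let $i_1<\dots<i_k$ be the tops of the nonzero members of $L$, called *levels*, and put $i_0=0$. We claim:

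> (a) For each level $i_s$ there is $g\in L$ with top $i_s$ and $|\operatorname{lc}(g)|\le\Delta$ that is a combination of at most $n$ polynomials of $S$, with multipliers of absolute value at most $\Delta$.

Indeed, $i$ is a level exactly when column $i$ of the matrix is outside the span of the columns of larger index. So columns $i_s,\dots,i_k$ are independent, and columns $i_{s+1},\dots,i_k$ span all columns of index above $i_s$. Take a nonsingular square submatrix $A'$ on columns $i_s,\dots,i_k$. A row of its adjugate combines the corresponding polynomials into one with coefficient $\det A'$ at $i_s$ and coefficient 0 at $i_{s+1},\dots,i_k$. The coefficients at all indices above $i_s$ are then 0, which proves (a).

Call a chain $T_1,\dots,T_s$ *admissible* if its members have been derived from $S$ and $\operatorname{top}(T_j)=i_j$ for all $j$. Cancelling leading terms and applying Lemma 1 gives:

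> (b) Every member of $L$ with top at most $i_s$ is an integer combination of $t_1,\dots,t_s$. In particular it is constant on the flat.

*The construction.* We describe a recursive procedure. Given an admissible chain $T_1,\dots,T_s$, it derives and returns a constraint with top at most $i_s$ that is false on the flat. By (b), being false at one point of the flat suffices. For the empty chain the result is a contradiction.

Take an integer point $M$ of the flat, by Lemma 1. If some member of $S^*$ with top at most $i_s$ is false at $M$, derive it and return it. This always happens when $s=k$, since $S$ is infeasible.

Otherwise put $i=i_{s+1}$. Let $M^\xi$ be $M$ with its $i$-th coordinate replaced by $\xi\in\mathbb R$. All these points lie on the flat. For a constraint $C$ with top $i$, let $\xi(C)$ be the value of $\xi$ at which its slack is zero. Let $e$ be the least positive leading coefficient of a member of $L$ with top $i$, and let $g$ be given by (a) for this level. Then $e\le|\operatorname{lc}(g)|\le\Delta$.

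The point $M$ satisfies all members of $S^*$ with top below $i$. So $S$ has real solutions that agree with $M$ on $x_1,\dots,x_{i-1}$. Their $i$-th coordinates form the interval $I$ of those $\xi$ for which $M^\xi$ satisfies the members of $S^*$ with top $i$. The values of $g$ at two real solutions differ by at most $n\Delta W$, so $I$ has length at most $n\Delta W/e$. Hence

$$I=[\xi(B),\xi(U)]$$

for a positive $B\in S^*$ and a negative $U\in S^*$, both with top $i$. Derive $B$ and $U$, set $C:=B$, and repeat the following *round*.

1. Use Lemma 2 to turn $C$ into a constraint $T$ that extends the chain. Property 2 gives $\xi(T)\ge\xi(C)$.
2. If $\xi(T)>\xi(U)$, let $F:=U$. Otherwise let $F$ be the result of the recursive call on $T_1,\dots,T_s,T$. In both cases $F$ has top at most $i$ and is false at $M^{\xi(T)}$, a point of the flat of the longer chain.
3. There are three possibilities.
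   - If $\operatorname{top}(F)<i$, return $F$.
   - If $F$ is negative with top $i$, apply Ordered Eliminate to $T$ and $F$, and return the conclusion. It is false at $M^{\xi(T)}$, where $T$ has slack zero.
   - If $F$ is positive with top $i$, then $\xi(F)>\xi(T)$. Set $C:=F$ and begin the next round.

A returned constraint has top below $i$, hence at most $i_s$, as required.

By (b) for the longer chain, $\operatorname{lc}(T)=e$ in every round. Since $M$ is integral, $\xi(T)\in\frac1e\mathbb Z$. These values are at least $\xi(B)$ and increase strictly from round to round, and $I$ contains at most $R$ points of $\frac1e\mathbb Z$. So there are at most $R$ recursive calls and $R+1$ rounds. This proves that a refutation exists.

*Coefficients.* Say that a constraint has *weight at most $w$ over a chain* if its polynomial is a real combination of the polynomials of $S$ and of the chain, with multipliers whose absolute values sum to at most $w$.

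Over the empty chain, weight at most $w$ implies coefficients at most $\Delta w$ in absolute value. So Ordered Eliminate turns premises of weight at most $w$ into a conclusion of weight at most $2\Delta w^2$. All members of $S^*$ therefore have weight at most $G=(2\Delta)^{2^n}$ over the empty chain. Note that $G\ge(n+1)\Delta^2$ and $G\ge2\Delta$.

Define $\Gamma_k=G$ and $\Gamma_s=\Gamma_{s+1}^{\,4R+6}$. We show by downward induction on $s$ that every constraint derived or returned during a call on $T_1,\dots,T_s$, subcalls included, has weight at most $\Gamma_s$ over that chain. This is clear if the call returns at once. Otherwise write $\Gamma=\Gamma_{s+1}$, and measure weights over $T_1,\dots,T_s$ unless stated otherwise.

We maintain that at the start of round $\ell$, the constraint $C$ has weight at most $\Gamma^{4\ell-3}$ and $\operatorname{lc}(C)\le\Delta\Gamma$. This holds for $C=B$ and $\ell=1$. By Lemma 2, step 1 adds at most

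$$(n+1)\log_2(\Delta\Gamma)\cdot\Delta\Gamma\le(n+1)\Delta^2\Gamma^2\le\Gamma^3$$

to the weight. So all constraints of step 1, including $T$, have weight at most $\Gamma^{4\ell}$.

All constraints of step 2, including $F$, have weight at most $\Gamma$ over the longer chain. Their weight over the shorter one is then at most $\Gamma^{4\ell+1}$. Also, the coefficient of $x_i$ in $F$ is at most $\Delta\Gamma$ in absolute value, because $x_i$ does not occur in $T_1,\dots,T_s$ and has coefficient $e\le\Delta$ in $T$. So the invariant holds for round $\ell+1$.

A final Ordered Eliminate multiplies $F$ by $e\le\Delta$ and $T$ by at most $\Delta\Gamma$. Its conclusion has weight at most $2\Delta\Gamma^{4\ell+1}\le\Gamma^{4\ell+2}\le\Gamma_s$, since $\ell\le R+1$. This completes the induction. Taking $s=0$, all coefficients in the refutation are at most $\Delta\Gamma_0\le K$ in absolute value.

*Length.* There are at most $1+R+\dots+R^k\le(R+1)^n$ calls. Apart from its subcalls, each derives at most two members of $S^*$, uses Lemma 2 at most $R+1$ times with $a\le K$, and makes at most one further inference. □

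*Proof of Theorem 1.* Replace $S$ by a minimal infeasible subset. Let $y$ be a real solution of $S$, if there is one, and let $C$ be a constraint $p\ge c$ of $S$. The set $S\setminus\{C\}$ is feasible, so by the proximity theorem it has a solution $z$ with $\|y-z\|_\infty\le n\Delta$. Since $S$ is infeasible, $p(z)<c$. Hence

$$p(y)-c<p(y)-p(z)\le n^2\Delta^2.$$

Lemma 3 therefore applies with $W=n^2\Delta^2$. Then $R=n^3\Delta^3+1$, and both $\log_2K$ and the number of inferences are $(2n\Delta)^{O(n)}$. □

Theorem 1 makes saturation a decision procedure. Let $K$ be as in Lemma 3 with $W=n^2\Delta^2$. Call a conclusion $p\ge c$ *needed* if its coefficients are at most $K$ in absolute value and the current set contains no $p\ge c'$ with $c'\ge c$. A *saturation* adds needed conclusions one at a time until it has a contradiction or none is left. It is *fair* if no available conclusion stays needed forever.

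**Corollary 1.** *Every fair saturation of a finite set $S$ stops. It stops with a contradiction if and only if $S$ is infeasible.*

*Proof.* Suppose $S$ has a solution $z$. Only finitely many polynomials $p$ can occur. For each of them, the right-hand sides added increase strictly and never exceed $p(z)$. So the process stops, without a contradiction.

Suppose $S$ is infeasible, and take the refutation of Theorem 1. Side conditions and factors depend only on polynomials, and the right-hand side of a conclusion is monotone in those of its premises. By induction and fairness, unless the process has already found a contradiction, each line $p\ge c$ is eventually matched by some $p\ge c'$ with $c'\ge c$. For the last line this is a contradiction. □

The calculus also derives optimal bounds for the least variable, which can be chosen to represent an objective function.

**Corollary 2.** *Let $S$ be finite and feasible, and let $c$ be an integer such that all its solutions satisfy $x_1\ge c$. Then the closure of $S$ contains $x_1\ge c'$ for some $c'\ge c$.*

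*Proof.* By Theorem 1, $S\cup\{-x_1\ge1-c\}$ has a refutation, and by soundness it uses the added constraint. That constraint can only enter an Ordered Eliminate with conclusion of top 0, and such a conclusion is a premise of no rule. So the other premise of the last inference is a constraint $ax_1\ge d$ in the closure of $S$, with $a>0$ and $d/a>c-1$. Apply Positive Divide to it if $a>1$. □

We add three remarks.

1. For a finite bounded set, Lemma 3 applies directly. Then $L$ contains all polynomials, and all members of admissible chains have leading coefficient 1, as in [1]. For such a right premise, and a left premise as in (U2), $r(p,q)$ is the residue of $-p[j]$ modulo $a$. So the rules of [1, Theorem 2] are instances of ours, except that their factor $-p[j]$ for negative $p[j]$ is reduced modulo $a$. The proof in [1] is unaffected by this reduction.
2. Computing $r(p,q)$ needs no factorization. Let $a_j$ be the largest divisor of $a$ whose primes divide $p[l]$ and $q[l]$ for all $l>j$ but do not divide $q[j]$. The $a_j$ are pairwise coprime and can be found by gcd computations. The conditions on $r$ say that $a_j\mid p[j]+rq[j]$ for all $j$, and that $a/\prod_ja_j$ divides $r$.
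3. An infinite set has a refutation if and only if it has a finite infeasible subset. This is the most a sound finitary calculus can achieve, and it covers all infeasible bounded sets.

## 4 0-1 Problems

On 0-1 problems the unit calculus is complete. We now show that it can be exponentially slower than ours, however the variables are ordered.

Let $m\ge2$ be even. Let $\pi_1,\dots,\pi_m$ be the first $m$ primes and $\Pi$ their product. Take disjoint blocks of variables $X_1,\dots,X_m$ with $|X_k|=2\pi_k$, and put

$$f=\sum_{k=1}^m\frac{\Pi}{\pi_k}\sum_{x\in X_k}x,\qquad b=\frac{m\Pi}{2}.$$

The set $S^{(m)}$ consists of $f\ge b+1$, $-f\ge-b$ and the 0-1 bounds. It has $n=O(m^2\log m)$ variables, and its numbers have $O(m\log m)$ bits.

**Theorem 2.** *For every ordering of the variables, $S^{(m)}$ is refuted by one Ordered Eliminate, while every refutation of it in the unit calculus has at least*

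$$\frac{(8/7)^{m/2}}{m+1}=2^{\Omega(\sqrt{n/\log n})}$$

*inferences.*

*Proof.* Ordered Eliminate on the two main constraints gives a contradiction. For the lower bound, fix an ordering and a refutation in the unit calculus. Let $h_k$ be the index of the largest variable of $X_k$. Let $X_{k_0}$ be the block of $x_n$, and put $a=\operatorname{lc}(f)=\Pi/\pi_{k_0}>1$.

Call a line *primary* if it is the input $f\ge b+1$, or is obtained by adding to a primary line in (U2). Primary lines have leading coefficient $a$. They can therefore only be added to in (U2) or divided in (U3). Each has the form

$$f+\sum_l r_lq_l\ \ge\ b+1+\sum_l r_ld_l. \tag{1}$$

Here the $r_l$ are positive integers, and the $q_l\ge d_l$ are earlier non-primary lines with leading coefficients $\pm1$ and strictly decreasing tops.

*Charging points to divisions.* Call $z\in\{0,1\}^n$ *critical* if $f(z)=b$. It satisfies every input except $f\ge b+1$. Consider the first non-primary line that is false at $z$. It is not an input, so it has a premise that is false at $z$, and this premise is primary. The line is thus obtained by (U3) from a line (1) that is false at $z$. We charge $z$ to this inference.

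The slack of (1) at $z$ is $-1+\sum_lr_l(q_l(z)-d_l)$. Each $q_l(z)-d_l$ is a nonnegative integer, by the choice of the first false line. Hence

$$q_l(z)=d_l\quad\text{for all } l. \tag{2}$$

*The equations of one division.* Fix a (U3) inference with premise (1), and let $k\ne k_0$. Since $\pi_k\mid a$, we have $\sum_lr_lq_l\equiv-f\pmod{\pi_k}$. Now $\operatorname{top}_{\pi_k}(f)=h_k$, while $\operatorname{top}_{\pi_k}(\sum_lr_lq_l)$ is the top of the first $q_l$ with $\pi_k\nmid r_l$. So some $q_l$ has top $h_k$.

Collect these $m-1$ polynomials into a matrix $Q$. Its columns $h_k$ with $k\ne k_0$ form a triangular matrix with diagonal entries $\pm1$, so they are linearly independent. By (2), all points charged to this inference satisfy one fixed system $Qz=d$.

*A random point.* Choose the following independently for each $k$: a fair bit $\varepsilon_k$, and a uniformly random 0-1 vector $u_k$ supported on $X_k$ with exactly $\pi_k$ ones. Put $z=\sum_k\varepsilon_ku_k$. Then $f(z)=\Pi\sum_k\varepsilon_k$, so $z$ is critical with probability $\binom m{m/2}2^{-m}\ge1/(m+1)$. It remains to prove

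$$\Pr[Qz=d]\le(7/8)^{m/2}, \tag{3}$$

since the theorem then follows by a union bound over the inferences.

We first show that if a real linear form $\psi$ has a nonzero coefficient in $X_k$, then $\Pr[\psi(u_k)\ne0]\ge1/4$. If all its coefficients in $X_k$ are equal, the probability is 1. Otherwise some $x\in X_k$ has a coefficient that occurs at most $\pi_k$ times in $X_k$. Generate $u_k$ by taking a uniformly random perfect matching of $X_k$ and selecting one variable from each pair by a fair coin. With probability at least $1/2$, the partner of $x$ has a different coefficient. Given such a matching and all other coins, at most one of the two choices in this pair gives $\psi(u_k)=0$.

Now reveal $m/2$ of the vectors $u_k$, one at a time. Suppose $t<m/2$ have been revealed, and let $V$ be the span of their images under $Q$. At least $m-1-t>t\ge\dim V$ indices $k\ne k_0$ are unrevealed. For one of them, column $h_k$ of $Q$ lies outside $V$, and we reveal this $u_k$ next. Apply the previous paragraph to $\psi=\varphi\circ Q$, where the linear form $\varphi$ vanishes on $V$ but not on that column. It shows that $Qu_k\notin V$ with conditional probability at least $1/4$.

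Each stage thus multiplies the expectation of $2^{-\dim V}$ by at most $7/8$. So the rank $\rho$ of $Qu_1,\dots,Qu_m$ satisfies $\mathbb E[2^{-\rho}]\le(7/8)^{m/2}$.

Finally, fix all the $u_k$ and select $\rho$ of them with independent images. Once the other bits are fixed, at most one choice of the selected $\rho$ bits gives $Qz=d$. Hence $\Pr[Qz=d]\le\mathbb E[2^{-\rho}]$, which proves (3). □

## 5 Examples and counterexamples

The first example shows why maximal variables modulo a prime are needed.

*Example 1.* Let $x>y>z$, and express $z=2y=2x+1$ by

$$2y-z\ge0,\qquad -2y+z\ge0,\qquad 2x-z\ge-1,\qquad -2x+z\ge1.$$

No rule of the unit calculus applies. Neither does Divide, and Ordered Eliminate yields only $0\ge0$. Modulo 2, however, both positive constraints have maximal variable $z$. Ordered Prepare, with $r=1$, gives $2x+2y-2z\ge-1$, which divides to $x+y-z\ge0$. Eliminating $x$ gives $2y-z\ge1$, and eliminating $y$ gives $0\ge2$. □

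One might hope to keep the division rule of [1] and relax only their Combine rules. This is impossible. Call a Divide inference *unit* if its conclusion has leading coefficient $\pm1$.

*Example 2.* Consider

$$4x-6y\ge1,\qquad -4x+6y\ge-1,\qquad x\ge0,\qquad y\ge0,$$

under either ordering. Our calculus refutes this set by one Positive Divide and one Ordered Eliminate.

Now allow arbitrary Combine but only unit Divide. The inputs hold at the points $(x,y)=(\tfrac14+3\tau,\,2\tau)$ for all $\tau\ge0$. A polynomial with leading coefficient $\pm1$ is not a multiple of $2x-3y$, so its slope in $\tau$ is a nonzero integer. Rounding raises a right-hand side by less than 1. So if all lines so far hold for $\tau\in[\alpha,\beta]$, then after a unit Divide they all hold for $\tau\in[\alpha+1,\beta-1]$. Combine does not shrink the interval. Hence no contradiction can be derived.

If we add the bounds $x,y\le3N+1$, the inputs still hold for $\tau\in[0,N]$, and at least $N/2$ divisions are needed. The matrix does not depend on $N$. So the length bound of Theorem 1 has no analogue for the unit calculus, even on bounded sets. □

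The last example shows that the bound in Theorem 1 must depend on $\Delta$.

*Example 3.* Put $w=2x-3y$ and $v=x-y$. For $N\ge2$ consider

$$2Nw-v\ge0,\qquad -2Nw-v\ge-2N,\qquad v\ge1,$$

for which we can take $\Delta=6N+1$. Adding the third constraint to each of the others and dividing gives $w\ge1$ and $-w\ge0$. So five unrestricted inferences refute the set.

The three polynomials are primitive, because $w,v$ is a basis of the integer polynomials in $x,y$. With two variables, the right premise of Ordered Prepare has polynomial $x_1$, so its conclusion is divisible by its own leading coefficient. Conclusions of Ordered Eliminate have top at most 1. Hence every Positive Divide in a derivation from this set is unit.

The inputs hold at the points of Example 2 for $\frac34\le\tau\le N-\frac14$. So our calculus needs at least $(N-1)/2$ inferences, under either ordering. For fixed $n\ge 2$, the worst-case length is therefore $\Delta^{\Theta(1)}$. □

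## 6 Related Work

The closest work is that of Bezem and Nieuwenhuis [1]. From it we take the format of the rules, the idea of preparing a constraint for division, and the strategy of giving each variable its least possible value. Their preparing steps are related to the tight constraints of Jovanović and de Moura [10]. Lexicographic progress arguments go back to Gomory [9], and model-guided elimination over the rationals appears in conflict resolution [11]. Gaussian elimination modulo a prime was used to find cuts by Caprara, Fischetti and Letchford [4]. What we add is its use as an ordered binary rule that, through chains, takes the place of bounds.

Completeness of the unrestricted rules is due to Chvátal [5] for polytopes and to Schrijver [13] for rational polyhedra. Cook, Coullard and Turán [6] bound the length of unrestricted refutations by a function of $n$ alone. Example 3 rules this out for our calculus. Cook, Gerards, Schrijver and Tardos [7] bound the Chvátal rank in terms of the matrix, and Theorem 1 gives a bound of that kind for the length of ordered refutations.

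Several ordered methods handle unbounded variables by enlarging the language. The integer versions of Fourier–Motzkin elimination of Williams [16] and of Williams and Hooker [17] use congruences, together with disjunctions or auxiliary variables. Cutsat [10] and its terminating successor CutSat++ [3] use divisibility constraints and fresh variables.

Bromberger [2] instead reduces an unbounded system to a bounded one. He discards the constraints whose slack is unbounded, and then changes coordinates by a Hermite normal form. Our use of the proximity theorem is a quantitative counterpart of his first step, and an admissible chain is a triangular lattice basis like the one in his second. His reduction followed by [1] yields a refutation in the new coordinates, whose factors depend on a transformation computed from the whole system. In our calculus the basis is itself derived, by rules that inspect at most two constraints. Adding a priori bounds is another way to reach the setting of [1], but it refutes a different system, and the bounds depend on the right-hand sides.

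Vinyals et al. [15] and Gocht, Nordström and Yehudayoff [8] compare subsystems of cutting planes used in pseudo-Boolean solving. Those subsystems restrict cancellation or replace division by saturation, and are not the ordered systems of Theorem 2. The last step in the proof of that theorem is the familiar bound on the number of cube vertices in a subspace, as used by Odlyzko [12].

## 7 Conclusions and further work

Ordered cutting planes with determined factors are refutationally complete for all finite ILPs, once elimination is also carried out modulo primes. The resulting refutations have length bounded independently of the right-hand sides, and they can be exponentially shorter than those of the unit calculus on 0-1 problems.

Several questions remain. We do not know whether the exponent $O(n)$ of $\Delta$ in Theorem 1 is necessary, or whether coefficients of polynomial bit size suffice. The sets in Theorem 2 have large coefficients, and a similar separation for clauses would be of interest. Finally, the constant $K$ in Corollary 1 is far too large for practical use. An implementation would instead follow the model-guided procedure of Lemma 3, which we have not tested experimentally.
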